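# Quantized caches and routed linear attention reach the memory limit of noisy recall at large vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent language model compresses its context into a state, and Arora et al. showed that recalling $N$ key-value pairs takes $\Omega(N)$ bits of it. That bound does not say which architecture uses memory best. We study this question for random keys and noisy queries, with $c=N^{\gamma}$ possible values ($0<\gamma<1$) and with the state measured after the context has been read.

For keys of length $d=\Theta(\log N)$ and any memoryless noise below capacity, we give a single-letter formula for the optimal state size as the accuracy tends to one. An unordered, quantized KV-cache attains it.

For longer binary keys with bit flips, we analyze an architecture that routes each key to one of many Taylor linear attention states. It is optimal among all models, including the leading constant and at every fixed accuracy, whenever $c\ge\sqrt N$, or $N\le cd^2$, or $d=N^{o(1)}$. Outside these ranges our bounds do not always match.

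## 1 Introduction

Sequence mixers differ in how much recall they obtain from a given amount of memory. Arora et al. [1] measured this on associative recall and found a Pareto frontier between state size and accuracy. Their architecture, Based, improved the measured frontier by combining Taylor linear attention with small windows of exact attention. They also proved that every recurrent model needs $\Omega(N)$ bits to recall $N$ pairs. This leaves a basic question: *where is the true frontier, and which architecture lies on it?*

When each query repeats a key exactly, hashing answers the question. About $\log c$ bits per pair suffice, and the keys need not be stored [3]. But attention retrieves by similarity, and a query need only resemble its key. We therefore let the query be a noisy copy of the key. The state must now retain something about the keys, and we ask how much.

1. **Short keys, arbitrary noise (Theorem 3.1).** For $d=\Theta(\log N)$ and accuracy tending to one, the optimum is $\log c+d\,\psi(\log N/d)$ bits per pair to first order, for an explicit function $\psi$ of the noise. The second term does not depend on $\gamma$. Distinguishing $N^{0.01}$ values carries the same overhead as distinguishing $N^{0.99}$.

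2. **Long keys, bit flips (Theorem 3.2).** For $d\gg\log N$, we combine hard routing with Taylor linear attention. We prove this optimal when $c\ge\sqrt N$, when $N\le cd^2$, and when $d=N^{o(1)}$. In the range $N\le cd^2$, the optimum switches at an explicit threshold between second-order Taylor attention and routed first-order attention.

For example, take $c=N^{0.3}$, $d=N^{0.4}$, squared key-query correlation $1/2$, and accuracy $r$.

| | State size, in units of $rN\log N$ |
|---|---|
| Lower bound from strong data processing | 0.6 |
| **Our lower bound, for every model** | **0.9** |
| **Routed linear attention** | **0.9** |
| Second-order Taylor attention without routing | 1.2 |
| Unordered quantized KV-cache | 1.3 |

The last two rows are the costs of the constructions in Section 4.

## 2 Preliminaries and Related Work

Logarithms are base 2, and all limits are as $N\to\infty$.

**Noisy associative recall.** Fix a pair of random variables $(\mathsf X,\mathsf Y)$ on finite alphabets, and let $W$ be the channel from $\mathsf X$ to $\mathsf Y$. The context consists of $N$ independent pairs $(x_i,v_i)$. Each key $x_i$ has $d$ independent coordinates distributed as $\mathsf X$. Each value $v_i$ is independent of the key and uniform in $[c]$.

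An index $I$ is drawn uniformly. The query $y$ is obtained by passing each coordinate of $x_I$ independently through $W$, and the task is to output $v_I$. Throughout,
$$c=N^{\gamma+o(1)},\qquad 0<\gamma<1 .$$
By *bit flips with correlation $\alpha$* we mean that $\mathsf X,\mathsf Y$ are uniform signs with $\mathbb E[\mathsf X\mathsf Y]=\alpha$.

**Models.** An $S$-bit model has an encoder from contexts to $\{0,1\}^S$, and a decoder that sees only this state and the query. Both are arbitrary. This includes every recurrent model with an $S$-bit state, of any depth. Shared randomness does not help, since it can be fixed by averaging.

For $r\in(0,1)$, let $S^*(r)$ be the least $S$ that achieves accuracy at least $r$. Define
$$s^-(r)=\liminf\frac{S^*(r)}{N\log N},\qquad s^+(r)=\limsup\frac{S^*(r)}{N\log N}.$$
Lower bounds for one query also apply to multi-query recall [2], by considering the first query.

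**Lower bounds on memory.** The bound in [1] is a reduction from the index problem. Strong data processing inequalities [4] account for noise, and they underlie the memorization bounds of Brown et al. [5] and Feldman, Kornowski and Lyu [6]. For bit flips, that method gives $s^-(r)\ge r\gamma/\alpha^2$, which vanishes as $\gamma\to0$. Lower bounds for distance-sensitive filters [7] and nearest-neighbor sketches [8] concern worst-case data, and they require either no false negatives or the identity of the neighbor.

**Identification systems.** The closest precedents for Theorem 3.1 are due to Westover and O'Sullivan [9] and Tuncel [10]. The function $\chi$ below appears in their work. There, each record is compressed separately and the decoder must name the record. Here the encoder compresses all records jointly, and each value is shared by polynomially many keys. A converse must therefore rule out every way of superposing keys.

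**Linear attention and routing.** Taylor feature maps are used in [1, 11]. Capacity results such as [12, 13] count the associations held by a linear memory, and do not compare it with arbitrary encodings. Routing by similarity appears in Reformer [14], and routing among several linear attention states appears in Mixture-of-Memories [15]. Our router is a locality-sensitive filter [16]. The contribution here is the exact cost of the combination and the matching lower bound.

## 3 The Price of Noise: Memory-Recall Frontier

### 3.1 Short keys

For $0\le R\le I(\mathsf X;\mathsf Y)$, define
$$\chi(R)=\inf\{I(U;\mathsf X):\ U-\mathsf X-\mathsf Y,\ I(U;\mathsf Y)\ge R\},\qquad \psi(R)=\chi(R)-R .$$
The infimum is over finite-valued $U$ forming the indicated Markov chain. Time sharing shows that $\chi$ is convex. So $\psi$ is convex and nonnegative with $\psi(0)=0$. Both functions are therefore nondecreasing, and continuous inside the interval.

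**Theorem 3.1.** *Fix any $(\mathsf X,\mathsf Y)$. Let $c=N^{\gamma+o(1)}$ with $0<\gamma<1$, and let $(\log N)/d\to R$ with $0<R<I(\mathsf X;\mathsf Y)$. For every $r\in(0,1)$,*
$$r\gamma+\frac{\psi(rR)}R\ \le\ s^-(r)\ \le\ s^+(r)\ \le\ r\gamma+\frac{r\,\psi(R)}R .$$
*In particular, $s^-(r)$ and $s^+(r)$ both tend to $\gamma+\psi(R)/R$ as $r\to1$.*

For exact queries, $\psi=0$. If each coordinate is kept with probability $t$ and otherwise erased, then $I(U;\mathsf Y)=t\,I(U;\mathsf X)$. In that case the optimum is $\log c+(1/t-1)\log N$ bits per recalled pair.

### 3.2 Long keys

**Theorem 3.2.** *Consider bit flips with correlation $\alpha\in(0,1)$. Let $c=N^{\gamma+o(1)}$ with $0<\gamma<1$. Let $d=N^{\delta+o(1)}$ with $0\le\delta\le1$ and $d/\log N\to\infty$. For integers $j\ge1$, put*
$$\lambda_j=\max\{0,\,1-\gamma-j\delta\},\qquad s_j=\frac{\gamma+(1-\alpha^2)\lambda_j}{\alpha^{2j}} .$$
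*For every $r\in(0,1)$ and every integer $p\ge2$,*
$$r\min\Big\{\frac{\gamma}{\alpha^{2p}},\ \frac{\gamma+(1-\alpha^2)\lambda_{p-1}}{\alpha^2}\Big\}\ \le\ s^-(r)\ \le\ s^+(r)\ \le\ r\min_{j\ge1}s_j .$$

**Corollary 3.3.** *In the setting of Theorem 3.2,*
$$S^*(r)=(1+o(1))\;r\,N\log N\cdot\min_{j}s_j$$
*in each of the following cases.*

1. *$\gamma+2\delta\ge1$, which includes $N\le cd^2$. The minimum is $\min\{s_1,s_2\}$.*
2. *$\gamma\ge\alpha^2\lambda_1$, which includes $c\ge\sqrt N$. The minimum is $s_1$.*
3. *$\delta=0$. The minimum is $s_1=\gamma+\alpha^{-2}-1$.*
4. *For some $p\ge2$, $\lambda_p=0$ and $(\alpha^{2-2p}-1)\gamma\le(1-\alpha^2)\lambda_{p-1}$. The minimum is $s_p$.*

*Proof.* Use the lower bound with $p=2$ in cases 1 and 2, with $p$ large in case 3, and with the given $p$ in case 4. ∎

In case 1, second order is strictly better than first order exactly when $\gamma<\alpha^2\lambda_1$.

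### 3.3 Why the lower bounds hold

Split the coordinates into blocks, and replace the key by the query one block at a time. Let $J$ be the total information about each noisy block that is carried by the state, the value, the earlier noisy blocks and the later clean blocks. A standard telescoping argument shows that each pair costs at least about $r\log c+d\,\psi(J/d)$ bits. Standard arguments give only $J\gtrsim r\log c$.

The new step is a much larger lower bound on $J$. If $J$ is too small, we construct sets of tiny measure that contain many of the stored keys and have descriptions much shorter than $N$ bits. Independent random keys admit no such sets.

## 4 The Optimal Architectures

### 4.1 Unordered quantized cache

Replace each key by a codeword from a fixed codebook of rate about $\chi(R)$. Store the multiset of (codeword, value) pairs. Forgetting the order saves $\log N-O(1)$ bits per pair, which turns $\chi$ into $\psi$. The decoder returns the value whose codeword matches the query. This model runs in one pass.

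### 4.2 Routed Taylor attention

Fix an order $j$ and a small constant $\zeta>0$. Let $m=\lfloor d/2\rfloor$. For a key or query $x$, write $x'$ for its first $m$ coordinates and $x''$ for the next $m$.

**Router.** Put $G_0=N^{\lambda_j+\zeta}$ and $\theta=\sqrt{2\ln G_0}$. Draw $G=\lceil G_0N^\zeta\rceil$ uniform vectors $w_g\in\{\pm1\}^m$. A key goes to the first cell $\rho(x)=g$ with $\langle w_g,x'\rangle\ge\theta\sqrt m$, and is dropped if there is none. A query consults the cells
$$\mathcal L(y)=\{g:\ \langle w_g,y'\rangle\ge(\alpha-\zeta)\theta\sqrt m\}.$$

**Feature map.** Let $\exp_j(u)=\sum_{i\le j}u^i/i!$. Let $\phi$ be the order-$j$ Taylor feature map scaled to unit norm, so that
$$\langle\phi(y),\phi(x)\rangle=\kappa(y,x):=\frac{\exp_j(\langle y'',x''\rangle/\sqrt m)}{\exp_j(\sqrt m)} .$$

**State.** Each cell holds a linear attention state with centered one-hot values:
$$\mathbf s=\sum_{i\text{ routed}} e_{\rho(x_i)}\otimes\phi(x_i)\otimes(e_{v_i}-\mathbf 1/c).$$
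After reading the context, quantize $\mathbf s$. Among $2^S$ fixed independent standard Gaussian vectors, store the index of the vector $\hat{\mathbf s}$ with the largest inner product with $\mathbf s$.

**Readout.** Maximize $\langle\hat{\mathbf s},e_g\otimes\phi(y)\otimes e_v\rangle$ over $g\in\mathcal L(y)$ and $v\in[c]$, and output $v$.

The formula for $s_j$ reflects this design. About $N^{\lambda_j}$ cells are needed to suppress interference. The query narrows them to $N^{(1-\alpha^2)\lambda_j}$ candidates. Each remaining bit of uncertainty about the cell or the value costs $\alpha^{-2j}$ bits of state.

## 5 Conclusion

For polynomial vocabularies, we located the memory-recall frontier of noisy recall for short keys at accuracy near one, and for long binary keys in the ranges of Corollary 3.3. For the remaining long-key parameters, we do not know whether $\min_j s_j$ is optimal.

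The results concern the state retained for generation. The encoder of Section 4.2 uses more memory while it reads the context, and its quantizer is not efficient. We make no claim about what training finds.

---

Appendix A proves the lower bounds, and Appendix B proves the upper bounds.

## A The Lower Bounds

### A.1 Setup

Fix an $S$-bit model with accuracy at least $r$. Its decoder is deterministic, and we allow its encoder to be randomized. Let $M$ be the state, and put
$$X=x_I,\qquad Y=y,\qquad V=v_I,\qquad \Theta=(M,V),$$
$$\ell=\log N,\qquad L=\lceil\sqrt\ell\,\rceil,\qquad \varepsilon=2^{-L},\qquad n=N/c.$$
We take $N$ large throughout.

**Notation.** The symbol $\mu$ denotes the product law of the key, or of the query, on any set of coordinates. We delete symbols of probability zero. All densities are with respect to $\mu$, and $f(\cdot\mid\cdot)$ denotes a true conditional density. On a conditioning event of probability zero, set $f=1$. Put $\varphi=\log f(Y\mid\Theta)$, so that $\mathbb E\varphi=I(\Theta;Y)$.

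If $Z$ has density $f$ and $f'$ is any density, then
$$\Pr[\log (f(Z)/f'(Z))<-u]\le2^{-u}. \tag{1}$$
In particular, the negative part of a log-likelihood ratio has mean less than 2.

**Lemma A.1.**

1. *$I(\Theta;X)\le S/N$.*
2. *Let $\mathcal C$ be a fixed family of sets of keys, each of measure at most $\sigma$. If $C_\Theta\in\mathcal C$ is chosen as a function of $\Theta$, then $\Pr[X\in C_\Theta]\le2\sigma+(\log|\mathcal C|)/n$.*
3. *$\Pr[\varphi\ge\log c-L]\ge r-3\varepsilon$. Hence $I(\Theta;Y)\ge r\log c-o(\ell)$.*

*Proof.* (1) The variables $X,V,I$ are independent, and so are the $N$ pairs. Therefore
$$I(\Theta;X)\le I(M;X,V)\le I(M;X,V\mid I)=\frac1N\sum_iI(M;x_i,v_i)\le\frac SN .$$

(2) For a fixed set of pairs with probability at most $\sigma$, the number $Z$ of context pairs in it satisfies $\mathbb Ee^Z\le e^{2\sigma N}$. By Jensen's inequality, any $H$ such sets satisfy
$$\mathbb E\max Z\le2\sigma N+\ln H. \tag{2}$$
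The set $\{(x,v):x\in C_{(M,v)}\}$ is one of at most $|\mathcal C|^c$ such sets. Apply (2) and divide by $N$.

(3) Apply (2) to the $c$ sets on which the value is constant. This gives
$$\mathbb E\max_v\Pr[V=v\mid M]\le \frac2c+\frac{\ln c}N\le\frac3c.$$
So the decoder succeeds with probability at most $3/c$ if $Y$ is replaced by an independent sample from $\mu$. Changing measure, the probability that it succeeds and $\varphi<\log c-L$ is at most $c\varepsilon\cdot3/c$. The bound on $I(\Theta;Y)$ follows from (1). ∎

### A.2 From Blocks to a Single Letter

Partition the coordinates into $K$ blocks. Write $X=(X_1,\dots,X_K)$ and $Y=(Y_1,\dots,Y_K)$, and define
$$U_k=(\Theta,Y_{<k},X_{>k}),\qquad J=\sum_{k}I(U_k;Y_k).$$
By the chain rule, $J\ge I(\Theta;Y)$. The next lemma uses the telescoping behind the Csiszár sum identity [17].

**Lemma A.2.** *$S/N\ge I(\Theta;Y)+d\,\psi(J/d)$.*

*Proof.* Let $\Phi_k=I(\Theta;Y_{\le k},X_{>k})$. Different blocks are independent, so
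$$I(U_k;X_k)-I(U_k;Y_k)=\Phi_{k-1}-\Phi_k.$$
Summing over $k$ gives
$$I(\Theta;X)-I(\Theta;Y)=\sum_kI(U_k;X_k)-J .$$

For a coordinate $i$ in block $k$, let $U(i)$ consist of $U_k$ and the coordinates of $X_k$ before $i$. Then $U(i)-X(i)-Y(i)$ is a Markov chain. The chain rule and data processing give
$$\sum_kI(U_k;X_k)=\sum_iI(U(i);X(i)),\qquad J\le\sum_iI(U(i);Y(i)).$$
Since $\chi$ is convex and nondecreasing, the first sum is at least $d\,\chi(J/d)$. Lemma A.1(1) completes the proof. ∎

### A.3 Two Primitives

The first primitive turns a small set of queries into a small set of keys.

**Definition A.3.** The channel $W$ is *$\eta$-spreading*, for $\eta\in(0,1]$, if there is a constant $h$ such that
$$\mu\{x:W(F\mid x)\ge u\}\le u^{-h}\mu(F)^{1/\eta}$$
for every block length, every set $F$ of queries and every $u\in(0,1)$.

Every channel is $1$-spreading, by Markov's inequality. For bit flips with correlation $\alpha$, Bonami's inequality [18] states that $\|W g\|_h\le\|g\|_{1+\alpha^2(h-1)}$ for $h\ge1$ in every dimension. Taking $g=1_F$ shows that this channel is $\eta$-spreading for every $\eta\in(\alpha^2,1]$.

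The second primitive covers an unknown set from a few samples.

**Lemma A.4.** *Let $b,t\ge0$ be integers and let $\sigma>0$. Let $\mathcal W$ be a family of at most $2^D$ functions, $D\ge1$, each with values in $[0,2^b]$ and $\mu$-mean at most $2^t$. There is a deterministic rule that takes $D\,2^{b+O(t+L)}$ independent $\mu$-samples, labeled by membership in an unknown set $E$, and outputs a set $F$ such that:*

- *always, $\mu(F)\le2^{t+L}\sigma$;*
- *if $\mu(E)\le\sigma$, then with probability at least $1-\varepsilon$, every $w\in\mathcal W$ satisfies $\mathbb E_\mu[w1_{E\setminus F}]\le3\varepsilon$.*

*Proof.* We build disjoint sets $F_1,\dots,F_T$, with $T=2^{t+L}$, and output their union.

In round $i$, let $E_i=E\setminus(F_1\cup\dots\cup F_{i-1})$. Estimate each $\mathbb E_\mu[w1_{E_i}]$ by its average over
$$\big\lceil3\cdot2^{b+t+2L}(D+t+2L+1)\big\rceil$$
fresh samples. The summands lie in $[0,2^b]$ and have variance at most $2^{b+t}$. By Bernstein's inequality and a union bound, all estimates in all rounds are accurate to within $\varepsilon$ with probability at least $1-\varepsilon$.

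Let $F_i$ be the first set, in a fixed order, with the following properties. It is disjoint from the earlier sets, it has measure at most $\sigma$, and for every $w$, $\mathbb E_\mu[w1_{F_i}]$ is at least the estimate minus $\varepsilon$. If there is no such set, take $F_i=\emptyset$.

Suppose that $\mu(E)\le\sigma$ and the estimates are accurate. Then $E_i$ itself is a candidate, so
$$\mathbb E_\mu[w1_{F_i}]\ge\mathbb E_\mu[w1_{E_i}]-2\varepsilon\ge\mathbb E_\mu[w1_{E\setminus F}]-2\varepsilon .$$
The left sides sum to at most $2^t=T\varepsilon$, which proves the claim. ∎

### A.4 The Main Inequality

For each block, fix a family $\mathcal P_k$ of at most $2^D$ densities for $Y_k$, where $D\ge1$. Let $\pi_k\in\mathcal P_k$, a function of $U_k$, minimize $\mathrm{KL}(f(\cdot\mid U_k)\,\|\,\pi_k)$. Put
$$\tau=\sum_k\mathbb E\,\mathrm{KL}\big(f(\cdot\mid U_k)\,\|\,\pi_k\big).$$

**Proposition A.5.** *Let $W$ be $\eta$-spreading. Fix $K$ and $p\ge2$, and put $\sigma_p=1+\eta^{-1}+\dots+\eta^{1-p}$. Then*
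$$J\ \ge\ r\min\{\sigma_p\log c,\ \ell-(p-1)\log D\}-C\tau-o(\ell),$$
*where $C$ depends only on $p,\eta,h$. In particular, $C$ does not depend on $K$.*

We call the sets built in the proof *containers*, by analogy with [19]. Their first level is related to decompositions of a measure into product measures [20]. No result from those papers is used.

*Proof.* We may assume that $J$, $\tau$ and $\log D$ are all at most $\ell$, since otherwise the claim is trivial. Constants in $O(\cdot)$ depend only on $p,\eta,h$. The notation $\mathrm{poly}(\ell)$ may also depend on $K$. Note that $\varepsilon\,\mathrm{poly}(\ell)\to0$.

Define
$$A_k=\log f(Y_k\mid\Theta,Y_{<k}),\qquad B_k=\log f(Y_k\mid U_k),\qquad T_k=B_k-\log\pi_k(Y_k).$$
Then $\sum_kA_k=\varphi$, $\sum_k\mathbb EB_k=J$ and $\sum_k\mathbb ET_k=\tau$. We will prove that, with probability $1-o(1)$,
$$\sum_kB_k+C\sum_k(T_k^++L)\ \ge\ \min\{\sigma_p\varphi,\ \varphi+\log n-(p-1)\log D\}. \tag{3}$$

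This suffices. By Lemma A.1(3), with probability at least $r-o(1)$ we have both (3) and $\varphi\ge\log c-L$. Replace $B_k$ by $B_k^+$ to make the left side nonnegative, and take expectations. By (1), passing to positive parts adds at most 2 to each mean.

**Step 1: fixing a profile.** By (1) and Markov's inequality, with probability $1-o(1)$ every $k$ satisfies
$$|A_k|,\,|B_k|,\,|T_k|\le\ell^2,\qquad B_k\ge\max\{A_k,0\}-L .$$
On this event, define the *profile*
$$a_k=\lfloor A_k\rfloor,\qquad b_k=\lceil B_k\rceil+L,\qquad t_k=\lceil T_k^+\rceil.$$
Then $b_k\ge\max\{a_k,0\}$, and there are $\mathrm{poly}(\ell)$ possible profiles. Write $a=\sum a_k$, $b=\sum b_k$ and $\Delta=\sum(t_k+L)$.

Let $C_1$ be a large constant. If $C$ is large enough and (3) fails, then
$$b+C_1\Delta<\min\{\sigma_pa,\ a+\log n-(p-1)\log D\}. \tag{4}$$
Fix a profile satisfying (4). Let $\mathcal E$ be the event that $A_k\ge a_k$, $B_k\le b_k$ and $T_k\le t_k$ for all $k$. It remains to show that $\Pr[\mathcal E]\le\varepsilon\,\mathrm{poly}(\ell)$.

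**Step 2: building containers.** For each block $k$, draw two lists of independent $\mu$-samples of the query block, independently of everything else. The first has length $2^{b_k+2L}$. The second has the length required by Lemma A.4 for the family
$$\mathcal W_k=\{\min(2^{b_k},2^{t_k}\pi):\pi\in\mathcal P_k\}.$$

An *array* is a collection of integers $g_k^j\in[0,b_k+L]$, for $0\le j<p$ and $1\le k\le K$, with $g^0_k\ge a_k$. There are $\mathrm{poly}(\ell)$ arrays.

Fix an array, the lists, and a value of $\Theta$. For each level $0\le j<p$ and each query prefix $y_{\le k}$, we define a set $C^j_k(y_{\le k})$ of key suffixes $x_{>k}$. If $j=0$, it is the set of all suffixes. If $k=K$, it consists of the empty suffix.

To pass from $k$ to $k-1$, fix $y_{<k}$ and let
$$H=\{s:f(s\mid\Theta,y_{<k})\ge2^{a_k}\},\qquad\text{so that }\ \mu(H)\le2^{-a_k}.$$
For each suffix $z=x_{>k}$ and each level $j$, define:

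- $E^j_z=\{s\in H:\ z\in C^j_k(y_{<k},s)\}$;
- $F^j_z$, the output of Lemma A.4 on the second list, for the set $E^j_z$ and $\sigma=2^{-g^j_k}$;
- $G^j_z=\{x_k:\ W(F^j_z\mid x_k)\ge\varepsilon\}$.

Let $\Pi^j$ be the set of suffixes $z$ for which at least a $2^{-g^j_k-2}$ fraction of the first list lies in $E^j_z$. For $1\le j<p$, set
$$C^j_{k-1}(y_{<k})=\{(x_k,z):\ z\in\Pi^j,\ x_k\in G^{j-1}_z\}.$$
There is one exception. If more than a $2^{L-a_k}$ fraction of either list lies in $H$, the step *aborts*, and these sets are defined to be empty.

**Step 3: some container is small.** Suppose the step does not abort. By Markov's inequality,
$$\mu(\Pi^j)\le2^{g^j_k+2}\cdot2^{L-a_k}\cdot\max_s\mu\big(C^j_k(y_{<k},s)\big).$$
By Lemma A.4 and spreading,
$$\mu(G^{j-1}_z)\le2^{-g^{j-1}_k/\eta+O(t_k+L)}.$$
Write $g^j=\sum_kg^j_k$. Multiplying over the blocks shows that, for every value of $\Theta$ and all lists,
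$$\mu(C^j_0)\le2^{-u^j},\qquad u^j=a-g^j+g^{j-1}/\eta-O(\Delta).$$

Suppose that $u^j<L$ for all $1\le j<p$. Then $g^j\ge a+g^{j-1}/\eta-O(\Delta)$. Starting from $g^0\ge a$, we obtain $g^{p-1}\ge\sigma_pa-O(\Delta)$. But $g^{p-1}\le b+\Delta$, which contradicts (4).

So each array has a level $j^*\in\{1,\dots,p-1\}$ at which every container $C^{j^*}_0$ has measure at most $\varepsilon$.

**Step 4: there are few containers.** With the array and lists fixed, let $\mathcal C^j_k$ be the family of all sets $C^j_k$, as $\Theta$ and the prefix vary. Put $n^j_k=\log(2|\mathcal C^j_k|)$, so that $n^j_K=n^0_k=1$.

The set $\Pi^j$ is determined by the positions of the first list that lie in $H$, together with the set $C^j_k(y_{<k},s)$ at each of those positions. In the same way, the entire map $z\mapsto G^{j-1}_z$ is determined by the positions of the second list that lie in $H$ and the sets $C^{j-1}_k(y_{<k},s)$ there.

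Without an abort, a list of length $m$ has at most $m2^{L-a_k}$ such positions. If the sets come from a family $\mathcal C$, the number of possible descriptions is at most $(1+m|\mathcal C|)^{m2^{L-a_k}}$. For both lists, $1+\log m=O(\ell^2)\le2^L$. Hence
$$n^j_{k-1}\le2^{b_k-a_k+O(t_k+L)}\big(n^j_k+D\,n^{j-1}_k\big).$$
By induction and (4),
$$n^j_0\le D^j\,2^{b-a+O(\Delta)}\le\varepsilon n .$$
Lemma A.1(2), applied conditionally on the lists, now gives for each array
$$\Pr[X\in C^{j^*}_0]\le3\varepsilon. \tag{5}$$

**Step 5: the containers catch the key.** Fix an array, a level $j$ and a block $k$. Evaluate the construction at the actual $\Theta$, $Y_{<k}$ and $z=X_{>k}$. Abbreviate $E=E^j_z$, $F=F^j_z$ and $g=g^j_k$. The set $E$ depends only on $U_k$ and the lists of later blocks. Consider five bad events.

1. *The step aborts.* By Markov's inequality, this has probability at most $2\varepsilon$.

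2. *$B_k\le b_k$, $Y_k\in E$ and $\mu(E)\le2^{-b_k-L}$.* Conditionally on $U_k$ and the lists, this has probability at most $2^{b_k}\cdot 2^{-b_k-L}=\varepsilon$.

3. *$\mu(E)>2^{-g-1}$ and $z\notin\Pi^j$.* The number of entries of the first list in $E$ is then binomial with mean at least $2^{L-1}$, and it falls below half its mean. By Chebyshev's inequality, this has probability at most $8\varepsilon$.

4. *$\mu(E)\le2^{-g}$, $B_k\le b_k$, $T_k\le t_k$ and $Y_k\in E\setminus F$.* Wherever the bounds on $B_k$ and $T_k$ hold, the density $f(\cdot\mid U_k)$ is at most $\min(2^{b_k},2^{t_k}\pi_k)\in\mathcal W_k$. By Lemma A.4, this event has probability at most $4\varepsilon$.

5. *$Y_k\in F$ and $X_k\notin G^j_z$.* Given $\Theta$, $X$, $Y_{<k}$ and the lists, $F$ is fixed and $Y_k$ has law $W(\cdot\mid X_k)$. So this has probability at most $\varepsilon$.

With probability $1-\varepsilon\,\mathrm{poly}(\ell)$, no bad event occurs for any array, level or block. Suppose this is so and that $\mathcal E$ holds. We choose an array from $k=K$ downward, maintaining
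$$X_{>k}\in C^j_k(Y_{\le k})\quad\text{for all }j .$$

This holds at $k=K$. Suppose it holds at $k$. Since $A_k\ge a_k$, we have $Y_k\in H$, and hence $Y_k\in E^j_z$ for every $j$. These sets depend only on array entries already chosen. Set
$$g^j_k=\lfloor-\log\mu(E^j_z)\rfloor .$$
This is at most $b_k+L$, because event 2 does not occur. Also $g^0_k\ge a_k$, because $E^0_z=H$. Since events 3, 4 and 5 do not occur, $z\in\Pi^j$ and $X_k\in G^j_z$ for every $j$. The step does not abort, so the claim holds at $k-1$.

Thus, for some array, $X\in C^j_0$ for every $j$, and in particular for $j^*$. A union bound over arrays in (5) gives $\Pr[\mathcal E]\le\varepsilon\,\mathrm{poly}(\ell)$. ∎

### A.5 Lower Bound for Short Keys

*Proof of the lower bound in Theorem 3.1.* Take $\eta=1$ and $p=\lceil1/\gamma\rceil+1$, so that $\sigma_p\log c\ge\ell$. Use $K$ blocks of nearly equal length. A query block then takes $m=2^{O(\ell/K)}$ values.

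Any law $P$ on $m$ points is at most twice the law proportional to $\lfloor mP(\cdot)\rfloor+1$. There are at most $\binom{2m}m\le4^m$ laws of this form. Taking their densities as $\mathcal P_k$ gives $\tau\le K$ and $\log D=O(\ell/K)$.

Proposition A.5 yields $J\ge r\ell-O(\ell/K)-o(\ell)$. By Lemmas A.1(3) and A.2,
$$s^-(r)\ge r\gamma+\frac{\psi\big(rR-O(1/K)\big)}R .$$
Let $K\to\infty$ and use the continuity of $\psi$. ∎

### A.6 Lower Bound for Long Keys

Long blocks have too many laws to list, so we use product laws instead. A little extra noise on the keys makes this approximation accurate.

Fix $\beta\in(\alpha,1)$. Generate the query in two stages. First form an independent $\beta$-correlated copy $\tilde x_i$ of every key. Then let $Y$ be an $(\alpha/\beta)$-correlated copy of $\tilde x_I$.

The state is a randomized encoding of the pairs $(\tilde x_i,v_i)$. So Sections A.1–A.4 apply with $X=\tilde x_I$ and correlation $\alpha/\beta$. Write $X^\circ=x_I$ for the original key. Lemma A.1(1) also gives $I(\Theta;X^\circ)\le S/N$.

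The next argument is in the spirit of correlation rounding [21].

**Lemma A.6.** *For every $K$, there is a partition into $K$ blocks, possibly empty, and there are families $\mathcal P_k$ with $D=d\log(d+1)$, such that*
$$\tau\le3K+O_{\alpha,\beta}\Big(\frac{S}{NK}\Big).$$

*Proof.* Let $\mathcal P_k$ consist of the product laws whose marginal probabilities lie in $\{1,\dots,d+1\}/(d+2)$. Round each marginal $u$ of an arbitrary product law to $(\lfloor ud\rfloor+1)/(d+2)$. The original law is at most $(1+2/d)^d<8$ times the rounded one. Therefore
$$\tau\le3K+\sum_k\mathrm{TC}_k,\qquad \mathrm{TC}_k=\sum_{i\in\text{block }k}H(Y(i)\mid U_k)-H(Y_k\mid U_k).$$

For a finitely supported distribution $\omega$ on $[0,1]$, define $\Gamma(\omega)$ as follows. Each coordinate $i$ independently draws a correlation from $\omega$, and $Z(i)$ is a copy of $X^\circ(i)$ with that correlation. Conditioning on the drawn correlations, put
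$$\Gamma(\omega)=\sum_iI\big(Y(i);\ \Theta,(Z(i'))_{i'\ne i}\big).$$
Replacing part of $\omega$ by a point mass at or below the mean of that part cannot increase $\Gamma$. Indeed, an observer can forget which correlation was drawn and then add noise.

Assign each coordinate to an independent uniform block. Let $\omega_k$ have mass $k/K$ at $\alpha$ and the rest at $\beta$. Obtain $\omega_k'$ from $\omega_k$ by moving mass $1/K$ from $\alpha$ to $0$. The entropy $H(Y_k\mid U_k)$ is at least the sum of the entropies of its coordinates, each conditioned on $U_k$ and the rest of the block. Hence
$$\mathbb E\,\mathrm{TC}_k\le\frac{\Gamma(\omega_k)-\Gamma(\omega'_k)}K .$$

Put $k_0=\lceil\alpha/(\beta-\alpha)\rceil$. Mass $1/K$ at $0$ together with mass $k_0/K$ at $\beta$ has mean at least $\alpha$. So $\Gamma(\omega'_k)\ge\Gamma(\omega_{k+k_0})$ whenever $k+k_0\le K$. For the other $k$, use $\Gamma(\omega'_k)\ge0$. The sum telescopes:
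$$\mathbb E\sum_k\mathrm{TC}_k\le\frac{k_0}K\,\Gamma(\omega_0).$$

Finally, let $\mathcal S$ contain each coordinate independently with probability $s\in[\beta,1]$. The monotonicity of $\Gamma$ and data processing give
$$\Gamma(\omega_0)\le\sum_i\mathbb E_{\mathcal S}\,I\big(X^\circ(i);\Theta,X^\circ_{\mathcal S\setminus i}\big)=\frac{\mathrm d}{\mathrm ds}\,\mathbb E_{\mathcal S}\,I(\Theta;X^\circ_{\mathcal S}).$$
Integrating over $[\beta,1]$ gives $(1-\beta)\Gamma(\omega_0)\le S/N$. Choose a partition that is no worse than the average. ∎

*Proof of the lower bound in Theorem 3.2.* We may assume that $S=O(N\ell)$. Fix $\eta\in(\alpha^2/\beta^2,1)$, so that the channel from $X$ to $Y$ is $\eta$-spreading.

Lemma A.6 gives $\tau=O(\ell/K)+3K$ and $\log D=(\delta+o(1))\ell$. Combine Proposition A.5 with the bound $J\ge I(\Theta;Y)\ge r\gamma\ell-o(\ell)$, which handles the case $\lambda_{p-1}=0$. We obtain
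$$J/\ell\ge r\min\{\sigma_p\gamma,\ \gamma+\lambda_{p-1}\}-O(1/K)-o(1).$$

For this channel, the strong data processing inequality [4] states that $I(U;\mathsf Y)\le(\alpha/\beta)^2I(U;\mathsf X)$ whenever $U-\mathsf X-\mathsf Y$. Thus $\psi(R)\ge(\eta^{-1}-1)R$. Apply Lemma A.2, use $(\eta^{-1}-1)\sigma_p=\eta^{-p}-1$, and let $K\to\infty$:
$$s^-(r)\ge r\min\Big\{\frac\gamma{\eta^p},\ \frac{\gamma+(1-\eta)\lambda_{p-1}}\eta\Big\}.$$
Now let $\beta\to1$ and $\eta\to\alpha^2$. ∎

## B The Upper Bounds

It suffices to achieve accuracy $1-o(1)$. For accuracy $r$, store only the first $\lceil r'N\rceil$ pairs, and let $r'$ decrease to $r$. This does not change $\gamma$, $\delta$ or $R$. Below, "with high probability" means with probability $1-o(1)$.

### B.1 The Unordered Cache

*Proof of the upper bound in Theorem 3.1.* Fix $\zeta>0$. By continuity, choose $U-\mathsf X-\mathsf Y$ with $I(U;\mathsf Y)>R$ and $I(U;\mathsf X)\le\chi(R)+\zeta$. Draw
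$$m=\big\lceil2^{d(I(U;\mathsf X)+\zeta)}\big\rceil\ge N$$
independent codewords from the product law of $U$. Map each key to a jointly typical codeword, or to the first codeword if there is none. The decoder outputs the value of a stored pair whose codeword is jointly typical with the query.

For sufficiently small typicality tolerances, we use three standard facts [17, Chapters 2–3].

- By the covering lemma, $x_I$ has a jointly typical codeword with high probability.
- By the conditional typicality lemma, that codeword is jointly typical with $y$ with high probability.
- By the joint typicality lemma, a word independent of $y$ is jointly typical with it with probability at most $2^{-dR'}$, for some fixed $R'>R$.

The codewords of the other $N-1$ keys are independent of $y$. A union bound therefore gives accuracy $1-o(1)$.

The number of possible multisets is $\binom{cm+N-1}N\le(2e\,cm/N)^N$. So
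$$S/N\le\log c+d(\chi(R)+2\zeta)-\log N+O(1).$$
Divide by $\log N$ and let $\zeta\to0$. ∎

### B.2 Routed Taylor Attention

*Proof of the upper bound in Theorem 3.2.* Use the construction of Section 4.2, with $j$ fixed and $\zeta$ sufficiently small.

**Routing.** We have $\theta\to\infty$ and $\theta=o(\sqrt m)$. By the moderate deviation estimate for sums of signs,
$$\Pr[\langle w_g,x'\rangle\ge\theta\sqrt m]=e^{-(1+o(1))\theta^2/2}=G_0^{-1+o(1)}.$$
So $x_I$ is routed with high probability.

Given the key and the router, $\langle w_{\rho(x_I)},y'\rangle/\sqrt m$ has mean at least $\alpha\theta$ and variance at most 1. Hence $\rho(x_I)\in\mathcal L(y)$ with high probability.

For every router, Hoeffding's inequality gives
$$\Pr_x[\rho(x)=g]\le1/G_0,\qquad \mathbb E|\mathcal L(y)|\le G\cdot G_0^{-(\alpha-\zeta)^2}.$$
By Markov's inequality, with high probability the number of candidates $(g,v)$ is at most
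$$Z=N^{\gamma+(1-\alpha^2)\lambda_j+O(\zeta)}.$$

**Kernel.** Uniformly in $x$ and $y$,
$$\kappa(y,x)=(\langle y'',x''\rangle/m)^j+O(m^{-1/2}).$$
So $\kappa(y,x_I)\to\alpha^j$ in probability.

Now fix $y$ and let $x$ be uniform. The probability that $|\kappa(y,x)|$ exceeds a fixed positive constant is $e^{-\Omega(d)}=N^{-\omega(1)}$. Moreover $\mathbb E\kappa(y,x)^2=O(m^{-j})$. This follows from $|\exp_j(u)|\le e^{|u|}$ and $\exp_j(\sqrt m)\ge m^{j/2}/j!$, together with $\mathbb Ee^{2|u|}\le2e^2$ for a normalized sum of signs $u$.

**Interference.** Fix a router, a point $y$, a cell $g$ and a value $v$. For at most $N$ independent random pairs, consider
$$\Xi=\sum_i 1[\rho(x_i)=g]\;\kappa(y,x_i)\;\big(1[v_i=v]-1/c\big).$$
The terms are independent and have mean zero. The three factors in each term are independent, so the total variance $\sigma^2$ satisfies
$$\sigma^2=O\Big(\frac N{G_0\,m^jc}\Big)\le N^{-\zeta/2}.$$

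Delete the terms with $|\kappa(y,x_i)|>b:=\zeta^2/8$. This preserves the zero means, and it changes $\Xi$ with probability $N^{-\omega(1)}$. By Bennett's inequality, the remaining sum exceeds $\zeta$ in absolute value with probability at most
$$2\Big(\frac{e\sigma^2}{b\zeta}\Big)^{\zeta/b}=O(N^{-4}).$$
Thus $\Pr[|\Xi|>\zeta]\le N^{-3}$.

We apply this bound twice. First take the actual query, the pairs $i\ne I$, and each of the at most $N^2$ choices of $(g,v)$. With high probability,
$$\langle\mathbf s,e_g\otimes\phi(y)\otimes e_v\rangle\ \begin{cases}\ge\alpha^j-2\zeta&\text{if }(g,v)=(\rho(x_I),v_I),\\ \le2\zeta&\text{otherwise.}\end{cases} \tag{6}$$
Next take $(y,g,v)=(x_i,\rho(x_i),v_i)$ and the pairs other than $i$, for each routed $i$. This bounds the cross terms in $\|\mathbf s\|^2$. So with high probability, $\|\mathbf s\|^2\le(1+\zeta)N$.

**Quantization.** Condition on the router, the context and the query. The choice of $\hat{\mathbf s}$ depends only on the components of the Gaussian vectors along $\mathbf s$. Hence
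$$\hat{\mathbf s}=\xi\,\mathbf s/\|\mathbf s\|+\mathbf n,$$
where $\xi=(1+o(1))\sqrt{2S\ln2}$ with high probability, and $\mathbf n$ is a standard Gaussian vector in $\mathbf s^\perp$.

Each readout vector has unit norm. So $\mathbf n$ adds to each score a centered Gaussian of variance at most 1. With high probability, no candidate's noise exceeds that of the correct candidate by more than $(1+\zeta)\sqrt{2\ln Z}$. By (6), the correct candidate wins provided that
$$(1-\zeta)\sqrt{\frac{2S\ln2}N}\;(\alpha^j-4\zeta)>(1+\zeta)\sqrt{2\ln Z}.$$
This holds for some $S=(s_j+O(\zeta))N\log N$. Let $\zeta\to0$ and minimize over $j$. ∎

**Remark B.1.** If $\gamma+j\delta>1$, the variance bound holds with a single cell. Quantized order-$j$ Taylor attention then achieves $s_j=\gamma/\alpha^{2j}$ without a router.
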